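# A Short Proof of the Performance Bounds for the $\mathcal L_1$ Adaptive Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Hovakimyan showed that their $\mathcal L_1$ adaptive optimizer tracks the minimizer of a time-varying, strongly convex cost within a computable tube, even when its prediction model is wrong. We give a short, self-contained proof. The adaptive input is a weighted average of past prediction errors, so a single Lipschitz estimate bounds the error that it fails to cancel. One integration then gives the theorem, with a smaller ultimate bound and a weaker tuning condition. One constant in the original statement contains the smallest predictor decay rate where the largest is needed. The two agree for scalar predictor gains, and an example shows that the correction is necessary in general.

## I. INTRODUCTION

A time-varying (TV) optimizer follows a moving minimizer by predicting the drift of the gradient. Any error in this prediction acts on the gradient as a disturbance. The $\mathcal L_1$ adaptive optimizer ($\mathcal L_1$-AO) of Kim and Hovakimyan [1] estimates the disturbance at sampling instants and cancels it through a low-pass filter. Their main result, [1, Theorem 1], gives uniform and ultimate bounds on the gradient and the tracking error.

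The proof in [1] passes through several intermediate signals. It treats the estimate and the estimation error by coordinatewise mean-value arguments, and it differentiates the inverse Hessian. It then introduces an ideal input, obtained by filtering the true uncertainty. The error of the ideal input is bounded by a lemma imported from [2], and the distance between the ideal and actual inputs is bounded through a further differential equation.

**Statement of Contributions:** We prove the theorem by estimating only the residual that actually drives the gradient. None of the steps just listed is needed, and the argument uses only elementary calculus. The complete proof consists of Appendices A and B.

*<u>Performance</u>:* We obtain both bounds of [1, Theorem 1] for every admissible baseline optimizer and every diagonal Hurwitz predictor matrix. The only change is a necessary correction to one constant (Remark 1 and Example 1). The proof also removes the need for the product of the filter bandwidth and the sampling period to be small.

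*<u>Optimality</u>:* The bounds on the cost gap in [1, Corollary 1] follow in one line.

**Related work:** The closest argument is that of [1], and we know of no other proof of this theorem. Its constants parallel those in the quadrotor analysis of Wu et al. [3]. The optimizer has since been applied to moving horizon estimation [4]. The piecewise-constant adaptation law comes from [5, Section 3.3], and Zhao et al. [6] bound its estimation error.

We take from [1], [3], [6] the exact solution of the predictor over one sampling period, and the separation of the estimator's bias from the variation of the disturbance. The first-exit argument is as in [1]. Reading $\mathcal L_1$ schemes as linear filters is an established viewpoint [7], [8], and bounding a residual before applying a Lyapunov inequality is customary for disturbance observers [9]. The error of an average is estimated as for a classical approximate identity. What we add is to apply that estimate to the sampler, the Hessian and the filter together.

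**Notation:** Vector norms are Euclidean, and norms of linear maps are induced. We write $x_+=\max\{x,0\}$, and $\underline\lambda(A)$ for the least eigenvalue of a symmetric matrix $A$. Along a trajectory, $F(t)$ stands for $F(t,v(t))$.

## II. PRELIMINARIES

Let $\Phi(t,v)$ be a smooth cost, with $t\ge0$ and $v\in\mathbb R^{n}$, such that

$$H:=\nabla_{vv}\Phi\succeq m_fI,\qquad m_f>0. \tag{1}$$

Denote its minimizer by $v^\star(t)$ and its gradient by $g:=\nabla_v\Phi$. Let $p(t,v)$ be a differentiable model of $\nabla_{vt}\Phi$, and let $d:=\nabla_{vt}\Phi-p$ be the drift that the model misses. By the chain rule,

$$\dot g=p+H\dot v+d. \tag{2}$$

In the notation of [1], $p=\hat\nabla_{vt}\Phi$ and $d=-\tilde\nabla_{vt}\Phi=H\sigma$.

**Definition 1.** For $R>0$, set

$$\mathcal O_\nabla(t,R):=\{v:\|g(t,v)\|\le R\},\qquad \mathcal O(t,R):=\{v:\|v-v^\star(t)\|\le R\},$$

and $\mathcal T_\nabla(R):=\bigcup_{t\ge0}\mathcal O_\nabla(t,R)$.

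**Problem Statement:** Show that $\mathcal L_1$-AO keeps $v(t)$ in $\mathcal O_\nabla(t,\rho)$ for a prescribed $\rho$, using bounds on the data that hold only on $\mathcal T_\nabla(\rho)$.

## III. $\mathcal L_1$ ADAPTIVE OPTIMIZATION

The algorithm and assumptions below are those of [1], in shorter notation.

### A. Algorithm and Architecture

The update is $\dot v=\dot v_b+\dot v_a$. The baseline law $\dot v_b(t,v)$ stabilizes (2) when $d=0$, in the following sense.

**Assumption 1.** There are a continuously differentiable function $V$ and constants $\underline\alpha,\overline\alpha,\beta>0$ with

$$\underline\alpha\|g\|^2\le V(g)\le\overline\alpha\|g\|^2,\qquad \nabla V(g)^\top(p+H\dot v_b)\le-2\beta V(g). \tag{3}$$

Fix a sampling period $T_s>0$, a bandwidth $\omega>0$, and a matrix $A_s=-\operatorname{diag}(a_1,\dots,a_n)$ with all $a_j>0$. Put $a:=\max_ja_j=\|A_s\|$. The gradient predictor $\hat g$ has error $z:=\hat g-g$, with $z(0)=0$. The predictor and the adaptation law are

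$$\begin{gathered}\dot{\hat g}=A_sz+p+H\dot v+h,\\ h(t)=\mu z(kT_s),\qquad \hat\sigma(t)=H(kT_s)^{-1}h(kT_s),\end{gathered} \tag{4}$$

for $t\in[kT_s,(k+1)T_s)$ and $k=0,1,\dots$, where

$$\mu:=-\Big(\int_0^{T_s}e^{A_su}\,\mathrm du\Big)^{-1}e^{A_sT_s}=-\operatorname{diag}\Big(\frac{a_j}{e^{a_jT_s}-1}\Big). \tag{5}$$

The adaptive input is $-\hat\sigma$ passed through the filter $\omega/(s+\omega)$, started at rest. The estimate $\hat\sigma$ vanishes on $[0,T_s)$. Extending it by zero to negative times gives

$$\dot v_a(t)=-\int_{-\infty}^t\omega e^{-\omega(t-s)}\hat\sigma(s)\,\mathrm ds. \tag{6}$$

As in [1], all statements concern a solution of this closed loop.

### B. Performance and Optimality Analysis

Fix $\epsilon>0$, and put $\rho:=\sqrt{\overline\alpha/\underline\alpha}\,\|g(0)\|+\epsilon$ and $V_0:=V(g(0))$.

**Assumption 2.** For all $t\ge0$ and $v\in\mathcal T_\nabla(\rho)$, the following bounds hold with positive constants:

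$$\begin{aligned}
\|\dot v_b\|&\le\Delta_b,& \|\nabla V(g)\|&\le\Delta_V,& \|p\|&\le\Delta_p,\\
\|d\|&\le\Delta_d,& \|\partial_td\|&\le\Delta_{d_t},& \|\partial_vd\|&\le\Delta_{d_v},\\
\|H\|&\le\Delta_H,& \|\partial_tH\|&\le\Delta_{H_t},& \|\partial_vH\|&\le\Delta_{H_v}.
\end{aligned}$$

With $\kappa:=\Delta_H/m_f\ge1$, the constants of [1] are

$$\begin{gathered}
\Delta_\sigma:=\Delta_d/m_f,\qquad \Delta_{\dot v}:=\Delta_b+\sqrt n\,\kappa\Delta_\sigma,\\
\Delta_{\dot d}:=\Delta_{d_t}+\Delta_{d_v}\Delta_{\dot v},\qquad \Delta_{\dot H}:=\Delta_{H_t}+\Delta_{H_v}\Delta_{\dot v},\\
\Delta_{\dot\sigma}:=(\Delta_{\dot d}+\Delta_{\dot H}\Delta_\sigma)/m_f,
\end{gathered} \tag{7}$$

and, subject to Remark 1,

$$\begin{aligned}
\zeta_1&:=\Delta_V\Delta_H\Big(\frac{\Delta_\sigma}{|2\beta-\omega|}+\frac{\Delta_{\dot\sigma}}{2\beta\omega}\Big),\\
\zeta_2&:=\sqrt n\,\big(\kappa(2\Delta_{\dot\sigma}+a\Delta_\sigma)+\Delta_\sigma\Delta_{\dot H}/m_f\big),\\
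\zeta_3&:=\omega\Delta_\sigma,\qquad \zeta_4:=\Delta_V\Delta_H(\zeta_2+\zeta_3)/(2\beta).
\end{aligned} \tag{8}$$

Since $\zeta_4T_s>0$, the two tuning conditions of [1] are together equivalent to

$$V_0+\zeta_1+\zeta_4T_s\le\underline\alpha\rho^2, \tag{9}$$

where $\omega\ne2\beta$ is understood. Our proof produces a constant $\delta$ in place of $\zeta_1+\zeta_4T_s$:

$$\begin{gathered}
\theta:=\min\Big\{\frac1{2\beta},\,T_s+\frac1\omega\Big\},\qquad \gamma:=\frac{\Delta_{\dot\sigma}}\omega+(2\Delta_{\dot\sigma}+a\Delta_\sigma)T_s,\\
\delta:=\Delta_Vm_f\Big(\Delta_\sigma\theta+\frac\gamma{2\beta}\Big).
\end{gathered} \tag{10}$$

**Theorem 1.** *Under Assumptions 1 and 2 and condition (9), the algorithm (4)–(6) satisfies*

$$v(t)\in\mathcal O_\nabla(t,\rho)\subset\mathcal O(t,\rho/m_f)\qquad\text{for all }t\ge0. \tag{11}$$

*Whenever $t\ge t_1>0$, it also satisfies*

$$v(t)\in\mathcal O_\nabla(t,\rho_1)\subset\mathcal O(t,\rho_1/m_f),\qquad \rho_1:=\sqrt{\frac{e^{-2\beta t_1}V_0+\zeta_1+\zeta_4T_s}{\underline\alpha}}. \tag{12}$$

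*In addition, $\delta<\zeta_1+\zeta_4T_s$. Both conclusions hold under the weaker condition $V_0+\delta<\underline\alpha\rho^2$, and with $\delta$ replacing $\zeta_1+\zeta_4T_s$ in (12).*

The proof is in Appendix B. Statements (11) and (12) are those of [1, Theorem 1].

**Corollary 1.** *In the setting of Theorem 1, the gap $\Phi(t,v(t))-\Phi(t,v^\star(t))$ lies in $[0,\rho^2/(2m_f)]$ for $t\ge0$, and in $[0,\rho_1^2/(2m_f)]$ for $t\ge t_1$.*

The proof is in Appendix C.

**Remark 1.** In [1], $\zeta_2$ is printed with $\underline\lambda(-A_s)=\min_ja_j$ in place of $a=\max_ja_j$. This appears to be a misplaced sign, since the corresponding constant in [3] contains $|\underline\lambda(A_s)|=a$. We use $\zeta_2$ only through the inequality $\zeta_2>2\Delta_{\dot\sigma}+a\Delta_\sigma$. Our proof therefore gives the statement exactly as printed whenever $\max_ja_j\le\sqrt n\,\kappa\min_ja_j$. This covers every scalar matrix $A_s$, including those in both simulations of [1]. For arbitrary diagonal $A_s$, the printed statement is false by Example 1.

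**Remark 2.** The proof gives $\|\dot v\|\le\Delta_b+\Delta_\sigma$, so $\delta$ may be computed with this number in place of $\Delta_{\dot v}$. The resulting bound involves neither $n$ nor $\Delta_H$. The bound $\Delta_p$ is never used.

## IV. NUMERICAL EXAMPLES

Both examples can be checked by hand, and neither is needed for the proof. Let $n=2$, $\xi=(0,1)^\top$, $\Phi=\frac12\|v\|^2$ and $v(0)=0$. Take the incorrect model $p=-\xi$, so that $d=\xi$. The prediction-correction baseline of [10] with unit gain is $\dot v_b=\xi-v$.

Assumption 1 holds with $V=\frac12\|g\|^2$, $\underline\alpha=\overline\alpha=\frac12$ and $\beta=1$. Choose $\rho=\epsilon=\frac12$, so that $V_0=0$ and $\underline\alpha\rho^2=\frac18$. Assumption 2 holds with $\Delta_b=\frac32$, $\Delta_V=\frac12$, $\Delta_p=\Delta_d=\Delta_H=m_f=1$, and all four bounds on the derivatives of $d$ and $H$ equal to $\frac18$. Then $\Delta_\sigma=1$, $\Delta_{\dot v}<3$, $\Delta_{\dot H}<\frac12$ and $\Delta_{\dot\sigma}<1$.

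### A. Example 1: Unequal predictor rates

Take $A_s=-\operatorname{diag}(1,10^3)$, $\omega=100$ and $T_s=10^{-3}$.

**Results:** The constants as printed in [1] satisfy $\zeta_1<0.01$, $\zeta_2<5$ and $\zeta_4T_s<0.03$, so (9) holds for them. However, formula (14) below gives $\hat\sigma(t)=e^{A_sT_s}\xi=e^{-1}\xi$ for $t\ge T_s$. Hence $\dot v_a\to-e^{-1}\xi$, and $\dot v=\xi-v+\dot v_a$ yields

$$\|g(t)\|=\|v(t)\|\to1-e^{-1}>0.63>\rho.$$

The trajectory leaves the tube, so the printed constant has to be corrected.

### B. Example 2: A wide filter

Take $A_s=-I$, $\omega=10^3$ and $T_s=10^{-3}$, which is the tuning of the first simulation in [1].

**Results:** The term $\zeta_3$ alone contributes $\frac14$ to $\zeta_4T_s$, so (9) fails. On the other hand, $\theta=0.002$, $\gamma<0.004$ and $\delta<0.002$. The last part of Theorem 1 therefore certifies $\|v(t)\|<0.07$ for all $t$.

## V. CONCLUSIONS

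The tube bounds for $\mathcal L_1$-AO follow from one pointwise estimate on the uncancelled drift. That estimate accounts for the start-up of the filter, a mean delay of at most $1/\omega+2T_s$, and a relative bias of at most $\|A_s\|T_s$. It uses the filter only through its nonnegative impulse response. Higher-order filters are a natural next case to examine.

## APPENDIX

### A. Lemma for Theorem 1

Define the residual $r:=d+H\dot v_a$, so that (2) reads $\dot g=p+H\dot v_b+r$.

**Lemma 1.** *Under Assumption 2, if $\|g\|\le\rho$ on $[0,\tau]$, then*

$$\|r(t)\|\le m_f\big(\Delta_\sigma e^{-\omega(t-T_s)_+}+\gamma\big)\qquad\text{for }t\in[0,\tau]. \tag{13}$$

*Proof.* Integrate $\dot z=A_sz+h-d$ over the sampling period that ends at $\bar s=kT_s$, where $k\ge1$. By (5), the contribution of $h$ cancels that of the initial value, leaving $z(\bar s)=-\int_0^{T_s}e^{A_su}d(\bar s-u)\,\mathrm du$. Multiplying by $\mu$ gives

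$$H(\bar s)\hat\sigma(\bar s)=\int_0^{T_s}K(u)\,d(\bar s-u)\,\mathrm du,\qquad K(u):=\operatorname{diag}\Big(\frac{a_je^{-a_ju}}{e^{a_jT_s}-1}\Big). \tag{14}$$

Here $\int_0^{T_s}K(u)\,\mathrm du=e^{A_sT_s}$, and $\|K(u)\|\le1/T_s$ because $e^x-1\ge x$.

On $[0,\tau]$, (1) and (14) give $\|\hat\sigma\|\le\Delta_\sigma$, and then (6) gives $\|\dot v\|\le\Delta_b+\Delta_\sigma\le\Delta_{\dot v}$. By the chain rule, $d(t)$ and $H(t)$ are Lipschitz there, with constants $\Delta_{\dot d}$ and $\Delta_{\dot H}$.

Fix $t\le\tau$. By (6), $r(t)$ is the average of $d(t)-H(t)\hat\sigma(s)$ over $s\le t$, with probability density $\omega e^{-\omega(t-s)}$.

The times $s<T_s$ have total weight $e^{-\omega(t-T_s)_+}$. For them $\hat\sigma(s)=0$, and $\|d(t)\|\le m_f\Delta_\sigma$. This gives the first term of (13).

For $T_s\le s\le t$, let $\bar s:=\lfloor s/T_s\rfloor T_s$, so that $\hat\sigma(s)=\hat\sigma(\bar s)$. By (14),

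$$\begin{aligned}
d(t)-H(t)\hat\sigma(s)={}&(I-e^{A_sT_s})\,d(t)+\int_0^{T_s}K(u)\big[d(t)-d(\bar s-u)\big]\mathrm du\\
&+\big[H(\bar s)-H(t)\big]\hat\sigma(s).
\end{aligned} \tag{15}$$

We have $\|I-e^{A_sT_s}\|\le aT_s$. The times $\bar s$ and $\bar s-u$ lie in $[0,t]$, within $t-s+2T_s$ of $t$. Since $\Delta_{\dot d}+\Delta_{\dot H}\Delta_\sigma=m_f\Delta_{\dot\sigma}$, the norm of (15) is at most

$$m_f\big(aT_s\Delta_\sigma+\Delta_{\dot\sigma}(t-s+2T_s)\big).$$

The mean of $t-s$ is $1/\omega$, so this nonnegative bound has average $m_f\gamma$ over all $s\le t$. This gives the second term of (13). ∎

### B. Proof of Theorem 1

We first compare the constants. From (8) and (10),

$$\theta\le\frac{1+\omega T_s}{\max\{2\beta,\omega\}}\le\frac1{|2\beta-\omega|}+\frac{\omega T_s}{2\beta},\qquad \gamma<\frac{\Delta_{\dot\sigma}}\omega+\zeta_2T_s.$$

Together with $m_f\le\Delta_H$, these give $\delta<\zeta_1+\zeta_4T_s$. Thus (9) implies $V_0+\delta<\underline\alpha\rho^2$, which is the only tuning condition used below. In particular, $\|g(0)\|<\rho$ by (3).

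Suppose that $\|g\|\le\rho$ on $[0,\tau]$. On this interval (3) gives $\dot V\le-2\beta V+\Delta_V\|r\|$. Bounding either factor of the integrand by $1$ shows that

$$\int_0^te^{-2\beta(t-s)}e^{-\omega(s-T_s)_+}\,\mathrm ds\le\theta.$$

Integrating the inequality for $\dot V$ and applying Lemma 1 therefore yields

$$\underline\alpha\|g(t)\|^2\le V(g(t))\le e^{-2\beta t}V_0+\delta<\underline\alpha\rho^2\qquad\text{for }t\in[0,\tau]. \tag{16}$$

Hence there is no first time $\tau$ at which $\|g(\tau)\|=\rho$, and (16) holds for all $t\ge0$. This proves the gradient bounds in (11) and (12), and their versions with $\delta$.

Finally, strong convexity gives $m_f\|v-v^\star\|^2\le g^\top(v-v^\star)\le\|g\|\,\|v-v^\star\|$. Therefore $\mathcal O_\nabla(t,R)\subset\mathcal O(t,R/m_f)$ for every $R>0$. ∎

### C. Proof of Corollary 1

By strong convexity,

$$0\le\Phi(t,v)-\Phi(t,v^\star)\le g^\top(v-v^\star)-\frac{m_f}2\|v-v^\star\|^2\le\frac{\|g\|^2}{2m_f}.$$

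The claim follows from (11) and (12). ∎
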